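# On Joint Communication and Channel Discrimination with Binary Linear Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A transmitter communicates with a receiver over a binary-input symmetric channel, while a sensor that knows the codeword must tell which of two channels it is observing. We ask how much of the optimal rate-exponent trade-off survives when the codebook is a coset of a linear code. Demanding an exponent above that of the all-zero word amounts to demanding that every codeword have relative weight at least some $\rho$. For $\rho\ge 1/2$, we show that the best rate is exactly $(1-\rho)C_2$, where $C_2$ is the capacity of two independent looks at one input bit. This rate is attained by Manchester coding with pilots, and it is strictly below the unrestricted optimum unless $\rho=1$. The segment is the first edge of a polygon whose vertices come from single parity-check codes. For channels of capacity $1-\eta$ with $\eta$ small, we prove that the polygon is optimal down to $\rho=O(\eta\log(1/\eta))$. For smaller $\rho$ we obtain only bounds. On a binary symmetric channel with crossover probability $p$, the largest $\rho$ compatible with capacity lies between $p$ and $2p$, whereas unrestricted codes reach $1/2$.

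## I. Introduction

A transmitter maps a message to a binary codeword $X^n$. A receiver observes the codeword through a memoryless channel $P_{Z|X}$ and decodes it. A sensor, which knows the codeword, observes it through one of two memoryless channels $W$ and $V$, and must decide which. Wu and Joudeh [1] found all achievable pairs of rate and discrimination exponent when the discrimination error is measured on the worst codeword. Their codebooks are unstructured sets of typical sequences.

Practical codebooks are usually linear codes shifted by a fixed scrambling sequence, that is, coset codes. When $P_{Z|X}$ is symmetric, this structure costs nothing for communication alone. It also costs nothing for sensing alone, since a single word is a coset code. We ask what it costs when the two tasks are combined. The worst-codeword criterion of [1] makes the question delicate, because discarding the unsuitable codewords destroys the structure.

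### A. Related work

The rate-exponent region was obtained for an on-off model by Joudeh and Willems [3], and for general discrete channels in [1]. It has been extended to both error exponents [2], [5] and to more than two states [4]. These results place no algebraic restriction on the code. Aditya et al. [6] study sensing with linear codes, but measure performance by correlation sidelobes. We know of no earlier characterization of the rate-exponent trade-off for linear or coset codes.

Coset codes achieve the capacity of symmetric channels [7, Sec. 6.2]. Ahlswede [8] showed that group codes can fail on asymmetric ones. The loss found here occurs even when the channel is symmetric and the desired input distribution is uniform. Our achievability scheme combines single parity checks with a random outer code, as Mazumdar [9] did for locally recoverable codes. The new part of this paper is the converse.

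The converse concerns the covering radius $r$ of a linear code. The classical redundancy bound [10] says that the dimension is at most $n-r$, which gives $R\le1-\rho$ regardless of the noise. Our proofs borrow three ideas.

- Step 2 in the proof of Theorem 1 is an ear decomposition. Frank [11] used these to determine the largest join of a graph, which is the covering radius of its cycle code. Bai, Bérczi and Nalam [12] study other matroids.
- The expansion of entropy in even moments, read through independent posterior samples, was used for sparse-graph codes by Montanari [13]. We apply it to a map that contracts Hamming distances. This was suggested by the theorem of Aishwarya and Li [14] that a Euclidean contraction cannot increase mutual information under Gaussian noise.
- The second bound of Lemma 2 is an entropy form of Kleitman's diameter theorem [15]. We prove it by a sequential coupling in the manner of Marton [16].

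### B. Contribution

Assume that $P_{Z|X}$ is binary-input and symmetric, with capacity $1-\eta$. We prove that a uniform input on any linear code of length $n$ and covering radius $r$ satisfies
$$I(X^n;Z^n)\le (n-r)\,C_2 .$$
This is a noisy form of the redundancy bound, and it is tight for every $r\ge n/2$. We also prove that every binary linear code can be enlarged, without changing its covering radius, to a direct sum of single parity-check codes and one code whose covering radius is at most $3/4$ of its redundancy (Theorem 1, Section III).

For exponents above that of the all-zero word, these results give the exact trade-off of coset codes whenever the required weight $\rho$ exceeds an explicit threshold (Theorem 2, Section IV). The threshold is never larger than $1/2$, so the whole range in which unrestricted codes must give up rate is covered. The threshold is also at most $4\eta$ for erasure channels, at most $15\eta$ for binary symmetric channels, and $O(\eta\log(1/\eta))$ in general as $\eta\to0$.

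Below the threshold we do not determine the whole trade-off, but we bound the best exponent at capacity (Theorem 3). We treat an input cost in Corollary 1 and the Neyman-Pearson criterion in Section V.

### C. Notation

Logarithms are binary unless written $\ln$. The Hamming weight of $x$ is $|x|$, and $t_+=\max\{t,0\}$. The binary entropy function is $h$, its inverse $h^{-1}$ takes values in $[0,1/2]$, and $\bar h(t)=h(\min\{t,1/2\})$. The even-weight code of length $l\ge1$ is $\mathcal E_l$. A direct sum of codes is their product on disjoint sets of coordinates.

## II. Problem Setting

The input alphabet is $\mathbb F_2$, the output alphabets are finite, and all channels are memoryless. The channel $P_{Z|X}$ is symmetric, meaning that $P_{Z|X}(z|1)=P_{Z|X}(\bar z|0)$ for some involution $z\mapsto\bar z$. Its capacity is $C_1=1-\eta$, with $0<\eta<1$. As in [1], the entries of $W$ and $V$ are positive. There is no cost constraint except in Corollary 1.

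### A. Codes and error probabilities

A *coset code* is a codebook $\mathcal C_n=a+\mathcal L$, where $a\in\mathbb F_2^n$ and $\mathcal L\subseteq\mathbb F_2^n$ is linear. The decoder and the sensor's test are unrestricted. Let $P_{\mathrm e,n}$ be the maximal decoding error probability. Let $\varepsilon_n(x)$ be the minimax error probability of testing $W^n(\cdot|x)$ against $V^n(\cdot|x)$, and put $\varepsilon_n=\max_{x\in\mathcal C_n}\varepsilon_n(x)$.

### B. Rate-exponent function

**Definition 1.** $R_{\rm lin}(E)$ is the supremum of $\liminf\frac1n\log|\mathcal C_n|$ over sequences of coset codes with $P_{\mathrm e,n}\to0$ and $\liminf\frac1n\log\frac1{\varepsilon_n}\ge E$.

### C. Channel moments

For a uniform input $X$, let $\xi=\mathbb E[(-1)^X\mid Z]$, and define
$$u_j=1-\mathbb E[\xi^{2j}]\quad(j\ge1),\qquad p=\tfrac12\,\mathbb E[1-|\xi|].$$
Here $p$ is the error probability of a hard decision on one symbol. The sequence $u_j$ is nondecreasing, and $u_j/j$ is nonincreasing. For $|t|\le1$,
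$$1-h\Big(\frac{1-t}2\Big)=\sum_{j\ge1}c_jt^{2j},\qquad c_j=\frac1{2j(2j-1)\ln2}.\tag{1}$$
The $c_j$ sum to one, and we write $\langle f(u)\rangle=\sum_jc_jf(u_j)$. In particular, $\eta=\langle u\rangle$.

Define $\Delta_k=\langle(1-u)^k\rangle$, with $\Delta_0=1$. Biases of independent bits multiply under addition. For independent uniform inputs and $k\geq 1$, (1) therefore gives
$$\Delta_k=I(X_1+\dots+X_k;Z^k).$$
Thus $C_1=\Delta_1$. By the chain rule, $C_2\triangleq2\Delta_1-\Delta_2$ is the capacity of two independent looks at one bit. For $k\ge1$, put
$$\gamma_k=\Delta_k-\Delta_{k+1}=\langle u(1-u)^k\rangle,\qquad\beta_k=\Delta_k+k\gamma_k .$$
The sequence $\Delta_l$ is convex, so
$$\Delta_l\ge\beta_k-\gamma_kl\quad\text{for all } l\ge0,\ \text{ with equality for } l\in\{k,k+1\}.\tag{2}$$
Taking $l=0$ shows that $\beta_k\le1$.

## III. Channel Discrimination Exponent and Covering Radius

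Let $P_\rho$ be the Bernoulli distribution with parameter $\rho$, and define
$$E(\rho)=\max_{s\in[0,1]}\ -\sum_xP_\rho(x)\log\sum_yW(y|x)^{1-s}V(y|x)^s .$$
This is the quantity $C(W\|V|P_\rho)$ of [1]. It is continuous and convex in $\rho$. We label the inputs so that $E(1)\ge E(0)$. Then $E(1)$ is the largest possible exponent, and every exponent in $(E(0),E(1)]$ equals $E(\rho)$ for exactly one $\rho$.

**Lemma 1.** *Suppose that $E(\rho)>E(0)$. A sequence of codebooks has discrimination exponent at least $E(\rho)$ if and only if $\liminf\frac1n\min_{x\in\mathcal C_n}|x|\ge\rho$.*

*Proof.* By [1, Theorem 1], the exponent of any sequence of codebooks is $\liminf_n\min_{x\in\mathcal C_n}E(|x|/n)$. Convexity gives $E(t)\ge E(\rho)$ for $t\ge\rho$, and
$$E(t)\le E(\rho)-(1-t/\rho)\big(E(\rho)-E(0)\big)\quad\text{for } t\le\rho.$$
The claim follows from these inequalities and continuity. ∎

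Let $\mathcal L$ have a full-rank $m\times n$ parity-check matrix $\mathsf H$, so that $m$ is its redundancy. For a syndrome $v\in\mathbb F_2^m$, put $\|v\|=\min\{|x|:\mathsf Hx=v\}$. The covering radius of $\mathcal L$ is $r=\max_v\|v\|$. It is additive over direct sums, and it does not increase when the code is enlarged.

By Lemma 1, the exponents above $E(0)$ that cosets of $\mathcal L$ can reach are governed by $r$. Always $r\le m$, with equality for direct sums of even-weight codes. The next result shows that these codes are the only source of ratios $r/m$ above $3/4$.

**Theorem 1.** *Every binary linear code is contained in a linear code with the same covering radius and of the form*
$$\mathcal E_{l_1}\oplus\dots\oplus\mathcal E_{l_\nu}\oplus\mathcal K,$$
*where $\nu\ge0$, the code $\mathcal K$ may have length zero, and the covering radius of $\mathcal K$ is at most $3/4$ of its redundancy.*

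The constant $3/4$ is best possible. The $[7,3]$ simplex code has $m=4$, $r=3$ and no even-weight summand. It has only one coset of minimum weight $3$, so every larger code has a smaller covering radius.

### A. Proof of Theorem 1

Take a maximal linear code that contains the given one and has the same covering radius. Split off even-weight summands as long as possible, and call the remainder $\mathcal K$. By additivity, every linear code that properly contains $\mathcal K$ has a smaller covering radius. From now on, $\mathsf H$, $m$, $r$ and $\|\cdot\|$ refer to $\mathcal K$. We may assume that $m\ge1$.

*Step 1: exactly one syndrome $\sigma$ has $\|\sigma\|=r$.* Suppose that $\sigma\ne\sigma'$ both have norm $r$. The larger code $\{x:\mathsf Hx\in\{0,\sigma+\sigma'\}\}$ has the coset $\{x:\mathsf Hx\in\{\sigma,\sigma'\}\}$, whose minimum weight is $r$. This contradicts maximality.

*Step 2: a quotient in which the distinct columns are independent.* Call a subspace $L\subseteq\mathbb F_2^m$ *short* if it is spanned by columns of $\mathsf H$ and $\|v\|\le\frac23\dim L$ for all $v\in L$. The zero subspace is short. Fix a short $L$ of largest dimension $\lambda$.

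We claim that the distinct nonzero images of the columns in $\mathbb F_2^m/L$ are linearly independent. Otherwise there is a minimal dependent set of $l\ge3$ such images. They sum to zero and span a space of dimension $l-1$. A subset and its complement have the same sum, so every vector of that space is a sum of at most $\lfloor l/2\rfloor\le\frac23(l-1)$ of them. The preimage of that space is then short and larger than $L$, a contradiction.

These images therefore form a basis $g_1,\dots,g_{m-\lambda}$ of the quotient. Let *block $i$* be the set of coordinates whose column has image $g_i$, and let $\mathcal B_i$ be the set of distinct columns in that block. If $\mathcal B_i$ had a single element, that element would lie outside the span of the columns outside the block. The block would then be an even-weight summand of $\mathcal K$. Hence $|\mathcal B_i|\ge2$ for all $i$.

Define $\mathcal I$ by $\sigma+L=\sum_{i\in\mathcal I}g_i$. A sum of one column from each block in $\mathcal I$ differs from $\sigma$ by an element of $L$. Therefore
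$$r\le|\mathcal I|+\tfrac23\lambda.\tag{3}$$

*Step 3: independent differences.* Put $\mathcal D_i=\{b+b':b,b'\in\mathcal B_i\}\subseteq L$. We claim that there are linearly independent vectors $d_i\in\mathcal D_i$, $i\in\mathcal I$. We use Rado's theorem [17]: a finite family of finite sets of vectors has linearly independent representatives if and only if, for every $t$, any $t$ of the sets together span dimension at least $t$.

Suppose that the claim fails, and let $\mathcal J\subseteq\mathcal I$ be a minimal set without independent representatives. Let $L'$ be the span of the $\mathcal D_i$, $i\in\mathcal J$. Then $L'\ne\{0\}$ by Step 2, and $\dim L'\le|\mathcal J|-1$ by Rado's theorem and minimality. After one index is removed from $\mathcal J$, independent representatives exist, and they must form a basis of $L'$. Consequently, the sums of one column from each block in $\mathcal J$ fill exactly one coset of $L'$.

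Take a nonzero $v\in L'$ and a word $x$ of least weight with $\mathsf Hx=\sigma+v$. Since $v\in L$, the word $x$ has odd weight in every block of $\mathcal J$. The contribution of these blocks to $\mathsf Hx$ therefore lies in the coset just described. We can replace the entries of $x$ in these blocks by a single one per block, chosen so that the contribution changes by $v$. The new word has syndrome $\sigma$ and is no heavier than $x$. Thus $\|\sigma+v\|\ge r$, contradicting Step 1.

*Step 4: conclusion.* Extend $(d_i)_{i\in\mathcal I}$ to a basis of $L$ by adding $\lambda-|\mathcal I|$ columns of $\mathsf H$. Every element of $\sigma+L$ is a sum of one column from each block in $\mathcal I$ and some of the added columns. Hence $r\le\lambda$. Adding this to three times (3) gives $4r\le3|\mathcal I|+3\lambda\le3m$. ∎

## IV. Communication-Discrimination Trade-off

Let $\Pi$ be the function on $(0,1]$ whose graph is the polygon with vertices
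$$\Big(\frac1k,\ C_1-\frac{\Delta_k}k\Big),\qquad k=1,2,\dots$$
On $[\frac1{k+1},\frac1k]$ it equals $C_1+\gamma_k-\beta_k\rho$. To specify the range in which we prove it optimal, put $\Lambda(0)=0$ and
$$\Lambda(a)=\min\big\{\langle\min\{u,a\}\rangle,\ a\,\bar h(p/a)\big\},\qquad a>0 .$$
This function is nondecreasing and satisfies $\Lambda(a)\le a$. Let $K$ be the largest $k\ge2$ such that
$$\Lambda\big(3(\eta-\gamma_k)\big)\le\gamma_k,\tag{4}$$
and let $K=1$ if there is none. Since $\gamma_k$ is nonincreasing and tends to zero, $K$ is finite and (4) holds for all $2\le k\le K$.

**Theorem 2.** *Let $P_{Z|X}$ be symmetric and let $E(\rho)>E(0)$. Then $R_{\rm lin}(E(\rho))\ge\Pi(\rho)$, with equality whenever $\rho\ge1/(K+1)$. In particular,*
$$R_{\rm lin}(E(\rho))=(1-\rho)\,C_2\qquad\text{whenever }\rho\ge1/2 .$$

For $1/2\le\rho<1$, unrestricted codes achieve the rate $I(P_\rho,P_{Z|X})$ [1, Theorem 2]. By concavity this is at least $2(1-\rho)C_1$, which exceeds $(1-\rho)C_2$ because $\Delta_2>0$. Coset codes are therefore strictly suboptimal throughout this range.

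The next statement, proved in the Appendix, shows that $K$ is large for good channels.

**Proposition 1.** *Let $k\ge2$. Then $K\ge k$ in each of the following cases:*

1. *$P_{Z|X}$ is an erasure channel and $4k\eta\le1$;*
2. *$P_{Z|X}$ is a binary symmetric channel and $10(k+1)\eta\le1$;*
3. *$P_{Z|X}$ is any symmetric channel and $400\,k\eta\ln(60k)\le1$.*

Together with $K\ge1$, these cases bound $1/(K+1)$ by $4\eta$, $15\eta$ and $O(\eta\log(1/\eta))$, respectively. At the other end of the trade-off we have the following bounds.

**Theorem 3.** *Let $P_{Z|X}$ be symmetric and let $E(\rho)>E(0)$. If $\rho\le h^{-1}(\eta)$, then $R_{\rm lin}(E(\rho))=C_1$. If*
$$\rho>\min\Big\{2p,\ \frac{u_1}{1+u_1}\Big\},$$
*then $R_{\rm lin}(E(\rho))<C_1$. The displayed minimum is always less than $1/2$.*

**Corollary 1.** *Let $P_{Z|X}$ be symmetric, let $E(\rho)>E(0)$, and require $|x|\le Bn$ of every codeword, where $\rho\le B\le1$. The supremum of the rates of coset codes with exponent at least $E(\rho)$ is $BC_2$ if $B\le1/2$, and $(1-\rho)C_2$ if $\rho\ge1/2$.*

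**Example 1.** In the on-off model of [1, Example 1], the receiver has a binary symmetric channel with crossover probability $p<1/2$. The sensor observes Bernoulli noise of parameter $q\ne1/2$, with or without the input added. Here $E(\rho)=\rho E^\star$, where $E^\star=-\log\big(2\sqrt{q(1-q)}\big)$. Theorem 2 gives
$$R_{\rm lin}(E)=\Big(1-\frac E{E^\star}\Big)\Big(1+h\big(2p(1-p)\big)-2h(p)\Big),\qquad \frac{E^\star}2\le E\le E^\star .$$
For $p=0.11$ and $E=E^\star/2$, this is about $0.357$ bits, against $0.500$ bits for unrestricted codes. By Theorem 3, the supremum of the exponents at which coset codes achieve capacity lies between $pE^\star$ and $2pE^\star$. It vanishes as the receiver's channel improves, while unrestricted codes keep $E^\star/2$. Under a cost constraint $B\le1/2$, the entire region of coset codes is the rectangle $R\le BC_2$, $E\le BE^\star$.

**Example 2.** Keep the same sensor, and give the receiver an erasure channel with $\eta=0.05$. Then $\Delta_k=0.95^k$ and $K\ge5$. For $E\ge E^\star/6$, the optimal trade-off is the polygon with the following vertices, rounded to three decimals.

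| $E/E^\star$ | 1 | 1/2 | 1/3 | 1/4 | 1/5 | 1/6 |
|---|---|---|---|---|---|---|
| $R_{\rm lin}$ | 0 | 0.499 | 0.664 | 0.746 | 0.795 | 0.827 |

### A. Mutual information and covering radius

Let $I(\mathcal L)$ be the mutual information across $P_{Z|X}^n$ when the input is uniform on a coset of $\mathcal L$. By symmetry, it does not depend on the coset. In this subsection $X^n$ is uniform on all of $\mathbb F_2^n$, and
$$\Gamma(\mathcal L)\triangleq I(\mathsf HX^n;Z^n).$$
The chain rule gives
$$I(\mathcal L)=nC_1-\Gamma(\mathcal L).\tag{5}$$
The loss $\Gamma$ is additive over direct sums, and $\Gamma(\mathcal E_l)=\Delta_l$. By data processing, it does not increase when the code is enlarged. Since $H(\mathsf HX^n|Z^n)\le H(X^n|Z^n)=n\eta$, we also have
$$\Gamma(\mathcal L)\ge m-n\eta.\tag{6}$$

**Lemma 2.** *A linear code of length $n$ and covering radius $r\ge1$ satisfies*
$$\Gamma(\mathcal L)\ge\big\langle(1-u)\,\big(r-(n-r)u\big)_+\big\rangle,\tag{7}$$
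$$\Gamma(\mathcal L)\ge r\,\big(1-\bar h(np/r)\big).\tag{8}$$
*Consequently,*
$$\Gamma(\mathcal L)\ge r-n\Lambda(r/n).\tag{9}$$

*Proof.* Let $a$ be a word of weight $r$ that is lightest in its coset. Let $S$ be its support and $T$ the complement of $S$. The columns of $\mathsf H$ indexed by $S$ are independent, since a dependency would give a lighter word in the coset. After row operations, we may therefore write
$$\mathsf Hx=(x_S+\mathsf Fx_T,\ \mathsf Gx_T).$$
If $\mathsf Gx_T=0$, the word $(\mathsf Fx_T,x_T)$ lies in $\mathcal L$. Adding it to $a$ gives a word of weight $r-|\mathsf Fx_T|+|x_T|$, which must be at least $r$. Hence
$$|\mathsf Fx_T|\le|x_T|\qquad\text{whenever }\mathsf Gx_T=0.\tag{10}$$

*Proof of (7).* Write $\mathsf HX^n=(\Sigma,\Sigma')$, so that $\Sigma'=\mathsf GX_T$. Put $\xi_i=\mathbb E[(-1)^{X_i}|Z_i]$ and
$$\omega_i=\begin{cases}\mathbb E\big[(-1)^{(\mathsf FX_T)_i}\mid Z_T,\Sigma'\big],&i\in S,\\[2pt] \mathbb E\big[(-1)^{X_i}\mid Z_T,\Sigma'\big],&i\in T.\end{cases}$$
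The pairs $(X_i,Z_i)$ are independent. For $i\in S$, it follows that $\mathbb E[(-1)^{\Sigma_i}|Z^n,\Sigma']=\xi_i\omega_i$, and that the two factors are independent. Since $\Sigma$ is uniform given $\Sigma'$, (1) yields
$$\Gamma(\mathcal L)\ge r-H(\Sigma|Z^n,\Sigma')\ge\sum_{i\in S}\big(1-H(\Sigma_i|Z^n,\Sigma')\big)=\sum_jc_j(1-u_j)\sum_{i\in S}\mathbb E[\omega_i^{2j}].\tag{11}$$

Fix $j$. Given $(Z_T,\Sigma')$, draw $2j$ independent samples from the conditional law of $X_T$, and let $U$ be their sum. All samples have the same image under $\mathsf G$ and their number is even, so $\mathsf GU=0$. By (10), $|\mathsf FU|\le|U|$. The entry of $\mathsf FU$ indexed by $i\in S$ equals one with conditional probability $(1-\omega_i^{2j})/2$. The same holds for the entry of $U$ indexed by $i\in T$. Taking expectations gives
$$\sum_{i\in S}\big(1-\mathbb E[\omega_i^{2j}]\big)\le\sum_{i\in T}\big(1-\mathbb E[\omega_i^{2j}]\big).$$
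For $i\in T$ we have $\mathbb E[\omega_i|Z_i]=\xi_i$, so by Jensen's inequality each term on the right is at most $u_j$. Thus
$$\sum_{i\in S}\mathbb E[\omega_i^{2j}]\ge\big(r-(n-r)u_j\big)_+ .$$
Substituting in (11) proves (7).

*Proof of (8).* Symbolwise hard decisions, with ties broken by fair coins, produce $X^n+N^n$. By symmetry, $N^n$ is i.i.d. Bernoulli with parameter $p$ and independent of $X^n$. Write $\mathsf HN^n=(A,A')$ with $A\in\mathbb F_2^r$. Data processing gives
$$\Gamma(\mathcal L)\ge m-H(A,A')\ge r-H(A|A').$$
Let $\pi_i=\Pr[A_i=1\mid A^{i-1},A']$ and $\pi_i^*=\min\{\pi_i,1-\pi_i\}$.

We construct a coupling $(A,\tilde A,A')$ in which $(\tilde A,A')$ has the same law as $(A,A')$. Draw $A'$ first, and then draw the pairs $(A_i,\tilde A_i)$ in order. Each bit has its prescribed law given $A'$ and its own predecessors, and the two bits are made to differ as often as possible. Bits with parameters $\pi$ and $\tilde\pi$ then differ with probability
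$$\min\{\pi+\tilde\pi,\ 2-\pi-\tilde\pi\}\ge\pi^*+\tilde\pi^*.$$
Hence $\mathbb E|A+\tilde A|\ge2\sum_i\mathbb E[\pi_i^*]$.

By (10), any $x$ with $\mathsf Hx=(v,0)$ satisfies $|v|\le|x_S|+|\mathsf Fx_T|\le|x|$. Therefore
$$|A+\tilde A|\le\|(A+\tilde A,0)\|\le\|(A,A')\|+\|(\tilde A,A')\| .$$
Each of the last two terms has mean at most $\mathbb E|N^n|=np$. It follows that $\sum_i\mathbb E[\pi_i^*]\le np$. Since $\bar h$ is concave and nondecreasing,
$$H(A|A')=\sum_i\mathbb E[h(\pi_i^*)]\le r\,\bar h(np/r).$$
This proves (8).

*Proof of (9).* We have $(1-u)(r-(n-r)u)=r-nu+(n-r)u^2$. The right side of (7) is therefore at least $\langle(r-nu)_+\rangle=r-n\langle\min\{u,r/n\}\rangle$. Combining this with (8) gives (9). ∎

**Lemma 3.** *For $1\le k\le K$, every linear code of length $n$ and covering radius $r$ satisfies*
$$I(\mathcal L)\le(C_1+\gamma_k)\,n-\beta_kr .$$
*For $k=1$, this reads $I(\mathcal L)\le(n-r)C_2$.*

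*Proof.* By (5), we must show that
$$\Gamma(\mathcal L)\ge\beta_kr-\gamma_kn.\tag{12}$$
This is trivial if $r=0$. For $k=1$, dropping the positive part in (7) gives $\Gamma(\mathcal L)\ge r\Delta_1-(n-r)\gamma_1$, which is (12).

Now let $2\le k\le K$. Passing to the larger code of Theorem 1 preserves $r$ and does not increase $\Gamma$. Both sides of (12) are additive, so it suffices to check each summand. The code $\mathcal E_l$ has covering radius one, and for it (12) is (2).

Let $n$, $m$ and $r\ge1$ now be the parameters of $\mathcal K$, so that $m\ge\frac43r$. If $r/n\ge3(\eta-\gamma_k)$, then (6) gives
$$\Gamma(\mathcal K)\ge r+\tfrac13r-n\eta\ge r-\gamma_kn .$$
If $r/n<3(\eta-\gamma_k)$, then (9) and (4) give
$$\Gamma(\mathcal K)\ge r-n\Lambda\big(3(\eta-\gamma_k)\big)\ge r-\gamma_kn .$$
In both cases (12) follows, because $\beta_k\le1$. ∎

### B. Proof of Theorems 2 and 3

*1) Achievability.* Let $\mathcal A_n\subseteq\mathbb F_2^n$ be a product of affine spaces on blocks of bounded length. Let $\imath(x;z)$ be the information density for a uniform input on $\mathcal A_n$, and let $I_n$ be its mean. Fix $R,\delta>0$ with $R+2\delta<\liminf I_n/n$.

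Encode $\lceil nR\rceil$ bits by a uniformly random affine map into $\mathcal A_n$. The codewords are pairwise independent and uniform on $\mathcal A_n$. The decoder looks for a unique message whose codeword satisfies $\imath(x;z)>n(R+\delta)$, and any other outcome counts as an error. The mean error probability is at most
$$\Pr[\imath(X^n;Z^n)\le n(R+\delta)]+2^{1-n\delta}.$$
This tends to zero by Chebyshev's inequality, since $\imath$ is a sum of independent block terms of bounded variance.

For a fixed map, translation by a difference of two codewords preserves both the codebook and $\mathcal A_n$. By channel symmetry, all messages therefore have the same error probability. That probability is one if the map is not injective. By Markov's inequality, with probability tending to one we obtain a coset code of rate at least $R$ with vanishing maximal error.

For Theorem 2, let $\nu=\lceil\rho n\rceil$ and $k=\lfloor n/\nu\rfloor$. Split the coordinates into $\nu$ blocks of length $k$ or $k+1$, and let $\mathcal A_n$ consist of the words with odd weight in every block. All such words have weight at least $\nu$. By (5) and the equality case of (2),
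$$I_n=(C_1+\gamma_k)n-\beta_k\nu=n\,\Pi(\nu/n).$$
Lemma 1 now gives $R_{\rm lin}(E(\rho))\ge\Pi(\rho)$, where rate zero is achieved by the all-one word. When $\rho\ge1/2$, each block is either a pilot symbol $1$ or a Manchester pair $\{01,10\}$.

For Theorem 3, take $\mathcal A_n=\mathbb F_2^n$ and any $R<C_1$. If $\rho\le h^{-1}(\eta)$, the expected number of codewords of weight at most $\rho n$ is at most $2^{1+n(R-1+\eta)}$, which tends to zero. Some reliable code therefore has no such codeword. Since no code exceeds capacity, $R_{\rm lin}(E(\rho))=C_1$.

*2) Converse.* Consider reliable coset codes $a_n+\mathcal L_n$ with rate $R$ and exponent at least $E(\rho)$. The covering radius $r_n$ of $\mathcal L_n$ is at least the minimum weight of $a_n+\mathcal L_n$. Lemma 1 therefore gives $\liminf r_n/n\ge\rho$. Fano's inequality gives $R\le\liminf I(\mathcal L_n)/n$.

If $\rho\ge1/(K+1)$, choose $k\le K$ with $\frac1{k+1}\le\rho\le\frac1k$. Lemma 3 gives
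$$R\le C_1+\gamma_k-\beta_k\rho=\Pi(\rho),$$
which completes the proof of Theorem 2.

The right sides of (7) and (8) are nondecreasing in $r$. Using (5) and keeping only the term $j=1$ in (7), we obtain
$$R\le C_1-\max\Big\{c_1(1-u_1)\big(\rho-(1-\rho)u_1\big)_+,\ \rho\big(1-\bar h(p/\rho)\big)\Big\}.$$
We have $u_1\le\eta<1$. The maximum is therefore positive if $\rho>u_1/(1+u_1)$ or $\rho>2p$, and $u_1/(1+u_1)<1/2$. This proves Theorem 3. ∎

### C. Proof of Corollary 1

Complementing every codeword gives a coset of the same linear code with minimum weight at least $(1-B)n$. Hence $\liminf r_n/n\ge\max\{\rho,1-B\}$. Lemma 3 with $k=1$ and Fano's inequality give $R\le\min\{1-\rho,B\}\,C_2$.

For achievability, put $\nu=\lfloor Bn\rfloor$ in the first case and $\nu=\lfloor\rho n\rfloor$ in the second. Form $\mathcal A_n$ from $\min\{\nu,n-\nu\}$ Manchester pairs, and fix the other coordinates so that every word has weight exactly $\nu$. Then $I_n=\min\{\nu,n-\nu\}\,C_2$, and the random coding argument above applies. ∎

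## V. Trade-off under the Neyman-Pearson Criterion

Suppose that the type I error must be at most $\alpha\in(0,1)$ for every codeword, and that the exponent is that of the worst type II error. Put $D_x=D(W(\cdot|x)\|V(\cdot|x))$, and label the inputs so that $D_1\ge D_0$. Define
$$E_{\rm NP}(\rho)=(1-\rho)D_0+\rho D_1 .$$

**Theorem 4.** *Let $P_{Z|X}$ be symmetric and let $D_1>D_0$. For every $\alpha\in(0,1)$ and $\rho\in(0,1]$, Theorems 2 and 3 and Corollary 1 hold under the Neyman-Pearson criterion, with $E_{\rm NP}$ in place of $E$.*

*Proof.* By [1, Theorem 3], the exponent of any sequence of codebooks is $\liminf_n\min_{x\in\mathcal C_n}E_{\rm NP}(|x|/n)$. Since $E_{\rm NP}$ is continuous and strictly increasing, the conclusion of Lemma 1 holds for every $\rho>0$. The proofs in Section IV involve the sensor only through that lemma. ∎

If $D_1=D_0$, all codebooks have the same exponent, and coset codes lose nothing.

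## VI. Conclusion

Linear structure is free for communication alone over a symmetric channel, and free for discrimination alone, but not for the two together. Where unrestricted codes must trade rate for an exponent above $E(0)$, no coset code improves on Manchester coding with pilots and an outer code.

The exact trade-off for $h^{-1}(\eta)<\rho<1/(K+1)$ remains open, and its lower end is tied to minimum distance. A linear code of minimum distance $d$ contains a coset code of half its size whose words all have weight at least $d$. Replacing $2p$ by $p$ in Theorem 3 for the binary symmetric channel would therefore show that linear codes achieving its capacity cannot exceed the Gilbert-Varshamov distance. We have also not treated asymmetric or nonbinary channels, or minimax exponents at most $E(0)$ when $E(\rho)$ is not monotone.

## Appendix: Proof of Proposition 1

Since $\Lambda(a)\le a$, condition (4) holds whenever $\gamma_k\ge\frac34\eta$. By monotonicity, it also holds whenever $\Lambda(3\eta)\le\gamma_k$.

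*Case 1.* Here $u_j=\eta$ for all $j$, so $\gamma_k=\eta(1-\eta)^k\ge\frac34\eta$.

*Case 2.* Here $\eta=h(p)\le1/30$, so $p<2^{-8}$ and $\eta\ge8p$. Thus $w\triangleq(k+1)p\le1/80$, and $\eta/p\le1/(10w)$.

We have $\Delta_l=1-h(p_l)$, where $p_l=\frac12(1-(1-2p)^l)\le lp$. Also $p_{k+1}-p_k=p(1-2p)^k\ge p(1-2w)$. Concavity of $h$ gives
$$\gamma_k\ln2\ge p(1-2w)\ln\frac{1-w}w\ge p\Big(\ln\frac1w+\ln(1-w)-2w\ln\frac1w\Big)\ge p\Big(\ln\frac1w-0.13\Big).$$
On the other hand, $h(t)\le t\log(e/t)$ gives
$$\Lambda(3\eta)\ln2\le p\ln\frac{3e\eta}p\le p\ln\frac{0.3e}w\le p\Big(\ln\frac1w-0.2\Big).$$
Hence $\Lambda(3\eta)\le\gamma_k$.

*Case 3.* We may assume that $\gamma_k<\frac34\eta$, that is, $\langle u(1-(1-u)^k)\rangle>\eta/4$. The indices with $u_j\le1/(8k)$ contribute at most $\eta/8$ to this average. So there is a first index $J$ with $u_J>1/(8k)$, and $\sum_{j\ge J}c_ju_j>\eta/8$. Since $u_1\le\eta\le1/(8k)$, we have $J\ge2$. For $j\ge J$,
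$$u_j\le\frac j{J-1}\,u_{J-1}\le\frac j{4kJ},\qquad\frac1{4j^2}\le c_j\ln2\le\frac1{4j(j-1)} .$$
Splitting the sum at $j=4kJ$ gives
$$\frac{\eta\ln2}8<\frac1{16kJ}\sum_{j=J}^{4kJ}\frac1{j-1}+\frac1{16kJ}\le\frac{2+\ln(8k)}{16kJ}\le\frac{\ln(60k)}{16kJ}.\tag{13}$$

For $J\le j<2J$, we have $\frac1{8k}<u_j\le\frac1{2k}$. Hence $(1-u_j)^k\ge\frac12$, and $u_j-3\eta\ge\frac1{16k}$ because $k\eta\le1/48$. The weights $c_j$ of these indices sum to at least $1/(8J\ln2)$. By (13) and the hypothesis,
$$\big\langle(u-3\eta)_+(1-u)^k\big\rangle\ge\frac1{256\,kJ\ln2}>\frac\eta{128\ln(60k)}\ge3k\eta^2 .$$
Finally, for $u\in[0,1]$,
$$u(1-u)^k\ge\min\{u,3\eta\}-3k\eta u+(u-3\eta)_+(1-u)^k .$$
Averaging gives $\gamma_k\ge\langle\min\{u,3\eta\}\rangle\ge\Lambda(3\eta)$. ∎
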